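# Adapting to Unknown Local Structure: The Exact Price of Learning a Nonlinear Filter

Claude

*Autonomous unpublished manuscript*

A signal of $n$ samples is observed once in Gaussian white noise of unit variance. An oracle who knows the signal chooses the best of all nonlinear filters that read a window of $k$ nearby samples. We determine how closely this oracle can be imitated. For signals of mean square at most $\eta^2$, and $\log\log n\ll k\le\log^2n$, the minimax excess risk is asymptotic to $\eta^2\min\{(1+\eta^2)^{-1},\,n^{-2/(k+2)}\}$. We also find the exact constant over $\ell_p$ balls, $0<p<\infty$, when $\log\log n\ll k\ll\log n$. For bounded signals there is a sharp threshold at $k=\log n/\mathcal C$, where $\mathcal C$ is the Shannon capacity under the amplitude bound. All the upper bounds are attained by one estimator, *SurePatch*, which minimizes a penalized unbiased estimate of risk and is told neither the window nor the signal class. Applied to the wavelet transform of $N$ samples, it has the optimal order of excess risk over every Besov body with $p<\infty$ and smoothness $\alpha>(1/p-1/2)_+$, provided $k\gg\log\log N$. That order is the minimax rate for smoothness $\alpha+1/k$. The estimator requires an exhaustive search, and no fast algorithm is claimed.

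KEY WORDS: Besov bodies; Channel capacity; Compound decision theory; Empirical Bayes; Minimax regret; Oracle inequality; Stein unbiased risk estimate; Universal denoising.

## 1. INTRODUCTION

Let an unknown signal $\mu$ be observed once at each of $n$ sites,

$$y_t=\mu_t+z_t,\qquad z_t\ \text{iid}\ N(0,1).\tag{1}$$

The sites may be times, pixels, or the positions in one level of an orthogonal wavelet transform. An estimator $\tilde\mu$ has risk $R(\tilde\mu,\mu)=n^{-1}E\|\tilde\mu-\mu\|_2^2$.

Donoho and Johnstone (1995) derived adaptation to unknown smoothness from an oracle inequality for (1). Their *SureShrink* chooses a threshold by Stein's unbiased risk estimate (SURE) and does nearly as well as an oracle who chooses the threshold knowing $\mu$. Later work gave the oracle more freedom. It may choose a block length and a block threshold (Cai and Zhou 2009), or any function of a single coordinate (Zhang 2005; Jiang and Zhang 2009).

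We ask how far this program can go. Fix a window $W$ of $k$ offsets, and let the oracle apply *any* measurable function to the data in the window. Its risk is

$$R_W(\mu)=\inf_g\ n^{-1}\sum_t E\big(g((y_{t+d})_{d\in W})-\mu_t\big)^2.\tag{2}$$

The competitors include neighbor-dependent thresholds, running medians, local polynomials whose bandwidth is chosen inside the window, and convolutional networks of any depth with receptive field $W$. The price of not knowing $\mu$, over a class $\Theta$, is the *minimax regret*

$$\rho(W,\Theta)=\inf_{\tilde\mu}\sup_{\mu\in\Theta}\{R(\tilde\mu,\mu)-R_W(\mu)\}.\tag{3}$$

Here $\tilde\mu$ may use all the data in any way.

The closest earlier results show that such regrets vanish for short windows. Weissman, Ordentlich, Seroussi, Verdú, and Weinberger (2005) treated finite alphabets, and Sivaramakrishnan and Weissman (2008) treated bounded real signals. Saha and Guntuboyina (2020) obtained rates for independent Gaussian vectors of fixed dimension, with constants and logarithmic powers that depend on the dimension. To our knowledge, neither the largest window that can be learned in (1) nor the exact size of (3) has been identified.

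We answer both questions for local windows with $\log\log n\ll k\le\log^2n$.

- If $\Theta$ consists of the signals with mean square at most $\eta^2$, then
$$\rho(W,\Theta)\sim\eta^2\min\{(1+\eta^2)^{-1},\,n^{-2/(k+2)}\}.$$
For $k\ll\log n$ there is a similar formula over each $\ell_p$ ball with $p<\infty$.
- If $\Theta=[-A,A]^n$, the regret is polynomially small below $k=\log n/\mathcal C(A)$ and bounded away from zero above it. Here $\mathcal C(A)$ is the capacity of the Gaussian channel with inputs in $[-A,A]$.
- Over the Besov bodies of Section 3, the best rule based on $k$ neighboring wavelet coefficients can be imitated, with error negligible against the minimax risk, if and only if $k=o(\log N)$.

A single procedure, *SurePatch*, gives all the upper bounds. It has three ingredients.

1. *A dictionary.* A noisy patch is denoised by likelihood-weighted averaging over a list of candidate clean patches.
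2. *A fallback.* A patch that resembles nothing in the list receives scalar shrinkage.
3. *Selection by SURE.* The window, the dictionary, and the amount of shrinkage minimize a penalized unbiased risk estimate.

Section 2 defines the procedure and Section 3 states the results. Sections 4 and 5 give comparisons, limitations, and the sources of the ideas used. The Appendix contains the proofs.

## 2. SUREPATCH

The sites form a discrete torus $T$ with equal sides and fixed dimension $D$. Throughout, $L=\log n$, and $|\cdot|$ denotes the Euclidean norm of a vector.

### 2.1 Patches and the Oracle

A *window* is a set $W\subset T$ containing $0$, and $k$ is its size. It is *local* if $W\subset[-k,k]^D$, as intervals and squares are. The clean patch, the noise patch, and the noisy patch at $t$ are

$$X_t=(\mu_{t+d})_{d\in W},\qquad Z_t=(z_{t+d})_{d\in W},\qquad Y_t=X_t+Z_t.$$

For $x\in\mathbb R^W$ we call $x_0$ the *center*. Put

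$$u(x)=\exp\{(k-|x|^2)/2\},\qquad M(x)=\sum_{t\in T}u(x-X_t).$$

The density of $Y_t$ is $(2\pi e)^{-k/2}u(x-X_t)$. Since $u=1$ at the typical noise distance $\sqrt k$, the quantity $M(x)$ is a weighted count of the clean patches that could have produced $x$. The infimum in (2) is attained by the posterior mean

$$g^*(x)=\sum_tu(x-X_t)\,\mu_t\big/M(x).$$

### 2.2 Dictionary Filters

Let $\psi(v)=\max\{-L,\min(v,L)\}$. The fallback rules are $\delta_\kappa(v)=v-\kappa\psi(v)$ for $0\le\kappa\le1$. A *correction* is a function

$$h(x)=\frac{\sum_{j=1}^m u(x-v_j)\,\psi(v_{j,0}-x_0)-b\,\kappa\,\psi(x_0)}{\sum_{j=1}^m u(x-v_j)+b},\tag{4}$$

with *atoms* $v_1,\dots,v_m\in\mathbb R^W$. Up to clipping, $x_0+h(x)$ averages the centers of the nearby atoms and $\delta_\kappa(x_0)$.

We call $h$ *eligible* if the following conditions hold:

- $1\le m\le n$ and $\kappa\in\{0,1/n,\dots,1\}$;
- $b=\exp(\sqrt{kr}+r)$ for an integer $r\in[1,L]$;
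- each atom lies on the grid $n^{-1}\mathbb Z^W$, within sup-distance $L+1$ of some noisy patch.

Rare large patches need their own dictionaries. Let $|x|_*=\max_{d\ne0}|x_d|$, with value $0$ if $k=1$, and let $I=\lceil L\rceil$. Partition $\mathbb R^W$ into the strata

$$S_0=\{|x|_*\le4L\},\quad S_i=\{2^{i+1}L<|x|_*\le2^{i+2}L\}\ \ (0<i<I),\quad S_I=\{|x|_*>2^{I+1}L\}.$$

A *dictionary filter* consists of a window with $k\le L^2$ and one eligible correction $h_i$, with $m_i$ atoms, for each stratum. It is the map $g(x)=x_0+h(x)$, where $h=h_i$ on $S_i$.

### 2.3 Selection by SURE

The strata do not involve the center. So for a fixed filter the identity of Stein (1981) gives the unbiased estimate of total squared error

$$\mathrm{SURE}(g)=n+\sum_t\{h(Y_t)^2+2\,\partial_0h(Y_t)\},\qquad\partial_0=\partial/\partial x_0 .$$

With $\hat n_i=\#\{t:Y_t\in S_i\}$, define the penalty

$$\mathrm{pen}(g)=L^6\sum_{i=0}^I\sqrt{m_i\hat n_i}.$$

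For very sparse signals we borrow the safeguard used in *SureShrink*. We add one further candidate $g^F$, soft thresholding at $\sqrt{2L}$, with penalty zero.

**Definition 1.** *SurePatch* is the estimator $\hat\mu_t=\hat g(Y_t)$, where $\hat g$ minimizes $\mathrm{SURE}+\mathrm{pen}$ over $g^F$ and all dictionary filters. The set of candidates is finite, and ties are broken in any fixed way.

## 3. MAIN ADAPTIVITY RESULTS

Consider $N=2^J$ equispaced samples of a function $f$ in unit Gaussian noise, with risk $R(\tilde f,f)$ equal to the average squared error at the sample points. An orthogonal wavelet transform produces one copy of (1) at each level $0\le j<J$. Level $j$ has $n=2^j$ sites and signal $w_j=(w_{j,l})_l$. Write $\eta_j=(2^{-j}\sum_l|w_{j,l}|^p)^{1/p}$. In this normalization the Besov body of smoothness $\alpha$ and radius $Q$ is

$$\mathcal B=\Big\{f:\ \big\|(2^{j(\alpha+1/2)}\eta_j)_j\big\|_{\ell_q}\le Q\sqrt N\Big\}.$$

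For $\alpha>(1/p-1/2)_+$, its minimax risk has order $N^{-2\alpha/(2\alpha+1)}$ (Donoho and Johnstone 1998).

Let $W$ be an interval of $k$ offsets containing $0$. At levels with at most $k$ sites, it is the whole level. The oracle chooses a separate filter at each level, so its risk is $R_k(f)=N^{-1}\sum_j2^jR_W(w_j)$. Let $\rho_N(k,\mathcal B)$ be the minimax regret relative to $R_k$.

Let $\hat f$ apply *SurePatch* at each level $j\ge J^{3/4}$ and keep all coarser coefficients unchanged. This estimator does not depend on $k$ or $\mathcal B$.

**Theorem 1.** *Let $0<p<\infty$, $0<q\le\infty$, $Q>0$, and $\alpha>(1/p-1/2)_+$. If $k/\log\log N\to\infty$, then with $\alpha_k=\alpha+1/k$,*

$$\sup_{f\in\mathcal B}\{R(\hat f,f)-R_k(f)\}\ \asymp\ \rho_N(k,\mathcal B)\ \asymp\ N^{-2\alpha_k/(2\alpha_k+1)}.$$

*If also $k=o(\log N)$, the ratio of the first two quantities tends to one.*

Regret can only grow when the window is enlarged. So for any sequence $k$, the minimax regret is negligible against the minimax risk if and only if $k=o(\log N)$.

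### 3.1 Exact Regret at a Single Resolution Level

Return to (1). Let $\Theta_p(\eta)=\{\mu:n^{-1}\sum_t|\mu_t|^p\le\eta^p\}$, and let

$$\hat\rho(W,\Theta)=\sup_{\mu\in\Theta}\{R(\hat\mu,\mu)-R_W(\mu)\}$$

be the maximum regret of *SurePatch*. Define

$$c_p=pe\,\{2\Gamma(1+1/p)\}^p\,(2\pi e)^{-p/2}.$$

In particular, $c_2=1$ and $c_1=\sqrt{2e/\pi}$.

**Theorem 2.** *Let $n\to\infty$, and let $W$ be local, with $k/\log\log n\to\infty$ and $k\le\log^2n$.*

*(a) For fixed $\eta>0$,*

$$\rho(W,\Theta_2(\eta))\sim\hat\rho(W,\Theta_2(\eta))\sim\eta^2\min\Big\{\frac1{1+\eta^2},\ n^{-2/(k+2)}\Big\}.$$

*(b) Let $0<p<\infty$ and $k=o(\log n)$. Let $\eta>0$ be fixed or, more generally, satisfy $\eta\ge(n^{1/k}\log n)^{-a}$ for a constant $a$. Then*

$$\rho(W,\Theta_p(\eta))\sim\hat\rho(W,\Theta_p(\eta))\sim\min\big\{1,\ (c_p\eta^p)^{k/(k+p)}\,n^{-p/(k+p)}\big\}.$$

### 3.2 The Capacity Threshold

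For a random variable $\xi$ and an independent $z\sim N(0,1)$, put $\mathrm{mmse}(\xi)=E\,\mathrm{var}(\xi\mid\xi+z)$. Let $\mathcal C(A)$ be the largest mutual information, in nats, between $\xi$ and $\xi+z$ subject to $|\xi|\le A$. Let $\xi_A$ attain it.

**Theorem 3.** *Fix $A>0$ and $0<\varepsilon<1$, and let $\Theta=[-A,A]^n$.*

*(a) There is $c=c(A,\varepsilon)>0$ such that, for large $n$, $\hat\rho(W,\Theta)\le n^{-c}$ for every window with $k\le(1-\varepsilon)\log n/\mathcal C(A)$.*

*(b) If $W$ is local and $(1+\varepsilon)\log n/\mathcal C(A)\le k\le\log^2n$, then*

$$\liminf_{n\to\infty}\rho(W,\Theta)\ge\mathrm{mmse}(\xi_A)>0.$$

### 3.3 An Oracle Inequality for Individual Signals

The upper bounds come from an inequality that assumes nothing about $\mu$. Write

$$B_r=\exp(\sqrt{kr}+2r),\qquad e_t=\delta_\kappa(y_t)-\mu_t .$$

**Theorem 4.** *There are absolute constants $C$ and $n_0$ such that, for all $n\ge n_0$, all $\mu\in\mathbb R^n$, all windows with $k\le L^2$, all $\kappa\in[0,1]$, and all integers $r\in[1,L]$,*

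$$R(\hat\mu,\mu)\le R_W(\mu)+\frac1n\sum_tE\Big[e_t^2\,\frac{B_r}{M(Y_t)+B_r}\Big]+CL^7e^{-r/2},\tag{5}$$

*and*

$$nR(\hat\mu,\mu)\le1+(2L+1)\Big\{1+\sum_t\min(\mu_t^2,1)\Big\}.\tag{6}$$

The middle term of (5) is the error of the fallback rule on patches that have few near relatives elsewhere in the signal. Theorems 2 and 3 show that such patches account for the whole worst-case regret.

## 4. COMPARISON WITH COORDINATEWISE AND LINEAR SHRINKAGE

The window oracle can beat every coordinatewise rule by a power of $N$. Let $w_{j,l}=(-1)^l$ at the finest level for which this signal lies in $\mathcal B$, and let all other levels vanish. Any rule that applies one scalar function to each coefficient of that level has risk at least $cN^{-2\alpha/(2\alpha+1)}$. This holds even if an oracle picks the function.

The filter $\mathrm{sgn}\sum_d(-1)^dx_d$ has risk at most $4e^{-k/2}$ at that level. Apply Theorem 3(a) there, with $k$ a small multiple of $\log N$, and apply (6) at the empty levels. This gives $R(\hat f,f)=O(N^{-2\alpha/(2\alpha+1)-c})$ for some $c>0$.

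For long windows the comparison changes. The value $\eta^2/(1+\eta^2)$ in Theorem 2(a) is the maximum risk of the best linear shrinker. Once $k\ge2\log n/\log(1+\eta^2)$, no method has a smaller first-order worst-case regret over $\Theta_2(\eta)$ than this shrinker, which ignores the window.

## 5. DISCUSSION

### 5.1 Why Capacity Appears

The clean patches of a random signal form a random code with $n$ words of length $k$. If its rate $\log n/k$ is below the mutual information, the oracle decodes the position of a patch and reads off the signal value. No statistician can do this.

Above capacity, the positions cannot be decoded reliably for any signal in the class. Most noisy patches then have many plausible sources. A small sample of these sources reproduces the oracle, and small dictionaries can be learned by SURE.

Under an $\ell_p$ constraint, the least favorable signal concentrates its budget on a fraction of the sites, at an amplitude just large enough to be decoded. That fraction is the regret in Theorem 2(b).

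### 5.2 Limitations

The noise is Gaussian with known variance. The minimization in Definition 1 is nonconvex, and the penalty is far too large for practical sample sizes. We do not know whether a polynomial-time method attains the same constants.

Exact asymptotics for $k=O(\log\log n)$ are not obtained. Theorem 3(b) bounds the regret above the threshold but does not identify its limit.

### 5.3 Other Literature

- Comparison with the Bayes rule of an empirical prior is the compound decision idea of Robbins (1951). The constant $b$ in (4) plays the role of the density floor in Zhang (2005).
- Likelihood-weighted averages of clean patches were used as a benchmark by Levin and Nadler (2011). Fitting priors by SURE is studied by Ghosh, Ignatiadis, Koehler, and Lee (2025).
- Our sampling step is a form of soft covering (Wyner 1975). Its truncation argument is close to the importance sampling bound of Chatterjee and Diaconis (2018).
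- The lower bounds use the random coding argument of Shannon (1948). Related effects appear in entropy estimation under Gaussian smoothing (Goldfeld, Greenewald, Niles-Weed, and Polyanskiy 2020) and in memorization by diffusion models (Biroli, Bonnaire, de Bortoli, and Mézard 2024).
- Adaptation to an unknown *linear* filter has a separate theory; see Harchaoui, Juditsky, Nemirovski, and Ostrovskii (2018).

## 6. CONCLUSION

*SureShrink* showed that an unbiased risk estimate can stand in for an oracle who chooses a threshold. The same principle works against an oracle who chooses an arbitrary local nonlinearity. Over the classes and windows of Theorem 2, it loses asymptotically no more than every estimator must. The size of that loss is set by the information that a noisy window carries about its own position.

## APPENDIX: PROOFS OF THEOREMS 1–4

After some tools, we prove Theorem 4, then a general lower bound, and then Theorems 3, 2, and 1. We always take $n$ large. The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute up to the end of the proof of Theorem 4, and afterward they may depend on the fixed parameters.

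We often use that $E[(|z|+L)^2;\,|z|>L]$ is smaller than any power of $1/n$.

### Preparatory Lemmas

For $K\subset\mathbb R^W$, put $V(K)=(2\pi e)^{-k/2}\,\mathrm{vol}(K)$.

**Lemma 1.** *For measurable $K$ and $B>0$,*

$$\sum_tE\Big[e_t^2\,1_K(Y_t)\frac B{M(Y_t)+B}\Big]\le4L^2B\,V(K)+1.\tag{A.1}$$

*Moreover,*

$$V\Big(\Big\{\sum_d|x_d|^p\le ks^p\Big\}\Big)\le(c_ps^p)^{k/p}.\tag{A.2}$$

*Proof.* We have $|e_t|\le|z_t|+L$, so $e_t^2\le4L^2$ unless $|z_t|>L$. The densities of the $Y_t$ sum to $(2\pi e)^{-k/2}M$, and $MB/(M+B)\le B$. This proves (A.1).

The volume of the set in (A.2) is at most

$$e^{k/p}\Big(\int e^{-|v|^p/(ps^p)}dv\Big)^k=\{2\Gamma(1+1/p)(pe)^{1/p}s\}^k.\qquad\blacksquare$$

**Lemma 2.** *Let $h$ have the form (4), with $k\le L^2$, $m\le n$, $b\ge1$, and $0\le\kappa\le1$. Then $|h|\le L$ and $|\partial_0h|\le7L^2$. Moving each atom a distance at most $\varepsilon$ changes $h$ by at most $7L^2\varepsilon$.*

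*Proof.* The function $h$ is an average of numbers in $[-L,L]$. Let $\pi_j$ be the weight of atom $j$, and put $d_j=|x-v_j|$. Since $\pi_j\le e^{(k-d_j^2)/2}$, splitting at $d_j=2L$ gives

$$\sum_j\pi_jd_j\le2L+2Ln\,e^{k/2-2L^2}\le3L.$$

Now move $x_0$, or all the atoms, at speed at most one. The weights contribute at most $2L\sum_j\pi_jd_j$ to the derivative of $h$. The terms $\psi$ contribute at most $1$. $\blacksquare$

### Uniform Accuracy of SURE

For a candidate $g=x_0+h$, put $\Delta(g)=\sum_t\{z_th(Y_t)-\partial_0h(Y_t)\}$. Its total squared error is

$$\mathrm{Loss}(g)=\mathrm{SURE}(g)+2\Delta(g)+\|z\|_2^2-n.\tag{A.3}$$

**Proposition 1.** *With probability at least $1-n^{-4}$, we have $\max_t|z_t|\le L$, and*

$$\max\{|\Delta(g)|,|\Delta(g^F)|\}\le\mathrm{pen}(g)/4$$

*for every dictionary filter $g$.*

*Proof.* If $\max_t|z_t|\le L$, every eligible atom is a grid point within sup-distance $2L+1$ of a clean patch. For given $W$, such points form a nonrandom set of size at most $n^{3k}$. So there are at most $e^{5mL^3}$ choices of a window, a stratum $S_i$, and a correction $h$ with $m$ such atoms.

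Fix one choice. Each set $t+W$ meets fewer than $k^2$ others. Hence $T$ splits into at most $L^4$ classes, within each of which the sets $t+W$ are disjoint.

Fix a class, and condition on all the noise except the variables $z_t$ with $t$ in the class. This determines which of its patches lie in $S_i$; let $n'$ be their number. The corresponding terms $z_th(Y_t)-\partial_0h(Y_t)$ are conditionally independent. They have mean zero by Stein's identity, and they are bounded by $L|z_t|+7L^2$ by Lemma 2. They are therefore sub-Gaussian with parameter $CL^2$. So their sum exceeds $CL^2\sqrt{n'mL^3}$ in absolute value with probability at most $2e^{-7mL^3}$.

Take a union bound over classes, choices, and $m$. Then add over the classes using the Cauchy–Schwarz inequality. Outside an event of probability $n^{-5}$, for all choices,

$$\Big|\sum_{t:\,Y_t\in S_i}\{z_th(Y_t)-\partial_0h(Y_t)\}\Big|\le CL^{11/2}\sqrt{m\hat n_i}.$$

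Adding over strata bounds $\Delta(g)$.

In the same way, $|\Delta(g^F)|\le CL^2\sqrt n$ outside an event of probability $n^{-5}$. Every dictionary filter has $\mathrm{pen}(g)\ge L^6\sqrt n$, which completes the proof. $\blacksquare$

### A Small Dictionary Reproduces the Oracle

**Proposition 2.** *Let $k\le L^2$. Let $T'\subset T$ have $n'\ge1$ sites, and put $M'(x)=\sum_{t\in T'}u(x-X_t)$. Fix a measurable $S\subset\mathbb R^W$, a number $\kappa\in[0,1]$, and an integer $r\in[1,L]$. There is a nonrandom correction $h$ with $m=\lceil n'e^{-r}\rceil$ atoms, eligible whenever $\max_t|z_t|\le L$, such that*

$$\sum_{t\in T'}E\,1_S(Y_t)(z_t+h(Y_t))^2\le\sum_{t\in T'}E\,1_S(Y_t)\Big\{(g^*(Y_t)-\mu_t)^2+\frac{e_t^2B_r}{M'(Y_t)+B_r}\Big\}+CL^2n'e^{-r/2}+CL^4.$$

*Proof.* Put $s=\sqrt{kr}$, $b=e^{s+r}$, and $B=n'b/m$, so that $B\le B_r$. Let $\bar h$ be given by (4) with all the patches $(X_t)_{t\in T'}$ as atoms and with $B$ in place of $b$.

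*The full dictionary.* Let $t$ be uniform on $T'$, and define

$$g'(x)=x_0-E[z_t\mid Y_t=x],\qquad g^\circ(x)=x_0-E[\psi(z_t)\mid Y_t=x].$$

Then

$$x_0+\bar h(x)=\frac{M'}{M'+B}\,g^\circ(x)+\frac B{M'+B}\,\delta_\kappa(x_0).$$

The rule $g'$ is the posterior mean, so its error on $S$ is at most that of $g^*$. By orthogonality, the error of $g^\circ$ on $S$ exceeds that of $g'$ by at most $E(z-\psi(z))^2$. Convexity of the square now gives the asserted inequality for $\bar h$, with remainder at most $1$.

*Sampling.* Draw $m$ atoms independently and uniformly from $(X_t)_{t\in T'}$, independently of the noise. Let $h$ be the resulting correction (4). Fix $x$, and write

$$u_j=u(x-v_j),\qquad U=\sum_ju_j,\qquad \bar U=EU+b=\frac m{n'}(M'+B).$$

The variable

$$G=\sum_ju_j\{\psi(v_{j,0}-x_0)-\bar h\}-b\{\kappa\psi(x_0)+\bar h\}$$

has mean zero and equals $(h-\bar h)(U+b)$. Therefore

$$\bar U\,|h-\bar h|\le|G|+2L\,|U-EU|.$$

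Let $M'_>$ be the part of the sum $M'$ formed by the terms larger than $e^s$. Let $a(\cdot)$ be any function bounded by $1$. Use the variance for the terms with $u_j\le e^s$ and the first moment for the others. This gives

$$E\Big|\sum_j\{u_ja(v_j)-E\,u_ja(v_j)\}\Big|\le\sqrt{e^s\bar U}+\frac{2m}{n'}M'_>.$$

Since $\bar U\ge b$, it follows that

$$E|h(x)-\bar h(x)|\le4L\{e^{-r/2}+2M'_>(x)/M'(x)\}.$$

Integrate against the density of $Y_t$, with $t$ uniform on $T'$. The integral of $M'_>/M'$ is

$$P\{u(Z_t)>e^s\}=P\{\chi_k^2<k-2\sqrt{kr}\}\le e^{-r},$$

by Lemma 1 of Laurent and Massart (2000). Also,

$$|(z+h)^2-(z+\bar h)^2|\le4L|h-\bar h|+4L|z|\,1\{|z|>L\}.$$

So some realization of the atoms has total error on $S$ at most $CL^2n'e^{-r/2}+1$ above that of $\bar h$.

*Rounding.* Round the atoms and $\kappa$ to their grids. By Lemma 2 this changes $h$ by at most $8L^3/n$, and hence changes the total error by at most $CL^4$. The rounded correction is eligible whenever $\max_t|z_t|\le L$. $\blacksquare$

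### Proof of Theorem 4

We prove a stratified form of (5), which is needed for Theorem 2(b). Put $T_0=T$ and $T_i=\{t:|X_t|_*>2^iL\}$ for $i\ge1$. Let $n_i$ be the size of $T_i$.

Choose integers $r_0,\dots,r_I\in[1,L]$, and let $\omega=B_{r_i}/(M+B_{r_i})$ on $S_i$. We claim that

$$R(\hat\mu,\mu)\le R_W(\mu)+\frac1n\sum_tE\,e_t^2\,\omega(Y_t)+CL^6\sum_{i=0}^I\frac{n_i}ne^{-r_i/2}+\frac{CL^7}{\sqrt n}.\tag{A.4}$$

Taking every $r_i$ equal to $r$ gives (5).

Let $\mathcal E$ be the event of Proposition 1. On $\mathcal E$, equation (A.3) and the definition of $\hat g$ give

$$\mathrm{Loss}(\hat g)\le\mathrm{Loss}(g^F),\qquad\mathrm{Loss}(\hat g)\le\mathrm{Loss}(g)+2\,\mathrm{pen}(g)\tag{A.5}$$

for every dictionary filter $g$. We always have $\mathrm{Loss}(\hat g)\le\sum_t(|z_t|+L)^2$. By the Cauchy–Schwarz inequality, the complement of $\mathcal E$ contributes at most $1$ to the expected loss.

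Theorem 1 of Donoho and Johnstone (1994) states that

$$E\,\mathrm{Loss}(g^F)\le(2L+1)\Big\{1+\sum_t\min(\mu_t^2,1)\Big\}.$$

With the first inequality in (A.5), this proves (6).

For (A.4), build $g$ by applying Proposition 2 to each triple $(T_i,S_i,r_i)$. If $T_i$ is empty, use any one rounded clean patch as the dictionary.

Suppose $x\in S_i$ and $t\notin T_i$. Then $x$ and $X_t$ differ by more than $2L$ in some coordinate. This has two consequences.

- On $\mathcal E$, the relation $Y_t\in S_i$ implies $t\in T_i$. Hence $\hat n_i\le n_i$, and
$$\mathrm{pen}(g)\le L^6\sum_i\big(n_ie^{-r_i/2}+\sqrt{n_i}\big).$$
- On $S_i$, the sum $M'$ for $T'=T_i$ satisfies $M-M'\le ne^{k/2-2L^2}\le n^{-3}$. Hence $B_{r_i}/(M'+B_{r_i})\le\omega+n^{-3}$ there.

By the first consequence, $E[\mathrm{Loss}(g);\mathcal E]$ is at most the sum over $i$ of the left sides in Proposition 2. The terms involving $g^*$ on the right sides total at most $nR_W(\mu)$. The second inequality in (A.5) now gives (A.4). $\blacksquare$

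### A Lower Bound by Random Coding

Write $\mathrm{ent}(\cdot)$ for differential entropy. Let $\xi$ be a fixed, bounded, nondegenerate random variable. We consider two cases:

(i) $s=1$ and $H=\mathrm{ent}(\xi+z)$;

(ii) $\xi$ has a bounded density, $s\to\infty$, $s=n^{o(1)}$, and $H=\mathrm{ent}(\xi)+\log s$.

Let $0<\theta\le1$. Call a site *active* if its first coordinate lies in $\{1,\dots,\lfloor\theta n^{1/D}\rfloor\}$. Let $\Pi$ be the prior under which the $\mu_t$ are independent copies of $s\xi$ at active sites and are zero elsewhere.

**Proposition 3.** *Let $W$ be local, with $k\to\infty$ and $k\le L^2$. Suppose that $\theta=n^{-o(1)}$, that $\log(1/\theta)=o(ks)$, and that for a fixed $\varepsilon>0$,*

$$H-\tfrac12\log(2\pi e)\ge k^{-1}\log(n\theta)+\varepsilon.\tag{A.6}$$

*Then*

$$\inf_{\tilde\mu}E_\Pi\{R(\tilde\mu,\mu)-R_W(\mu)\}\ge\theta\{\mathrm{mmse}(s\xi)-o(1)\}.$$

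*The same bound holds for $\Pi$ conditioned on $\Theta_p(\eta)$, provided $\limsup\,\theta E|s\xi|^p/\eta^p<1$.*

*Proof.* The coordinates are independent, so the Bayes risk is $(1-o(1))\,\theta\,\mathrm{mmse}(s\xi)$. We show that $E_\Pi R_W(\mu)=o(\theta)$.

Call $t$ *interior* if all of $t+W$ is active, and *null* if none of it is. Fix a small $\gamma\in(0,\min(1,\varepsilon/2))$. Put $\tau=1+\gamma$ in case (i) and $\tau=s$ in case (ii). The oracle may use the following filter.

- If $|x|^2\le k\tau$, output $0$.
- Otherwise, output $\mu_{t'}$ for the first interior $t'$ with $|x-X_{t'}|^2\le k(1+\gamma)$.
- If there is no such $t'$, output $x_0$.

The output is always within $\sqrt{k\tau}$ of $x_0$. In the last two branches it is within $\sqrt{2k}$ of $x_0$. Below, we pass from probabilities to errors by the Cauchy–Schwarz inequality.

Sites that are neither interior nor null form a fraction $O(kn^{-1/D})$ of $T$. They contribute $O(k^2\tau n^{-1/D})=o(\theta)$ to the risk.

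At a null site the error is zero unless $|Z_t|^2>k\tau$. These sites contribute at most $Ck\tau e^{-ck\tau}=o(\theta)$.

At an interior site $t$, the error is zero unless one of four events occurs.

(1) $|Y_t|^2\le k\tau$. In case (i) this has probability at most $e^{-ck}$, provided $\gamma<E\xi^2$. In case (ii) the density of $Y_t$ is at most $(C/s)^k$, and the ball has volume at most $(2\pi es)^{k/2}$. The probability is then at most $(C/\sqrt s)^k$. In both cases the contribution to the error at $t$ is $o(1)$.

(2) $|Z_t|^2>k(1+\gamma)$. This has probability at most $e^{-ck}$.

(3) Some interior $t'\ne t$, with $t'+W$ meeting $t+W$, has $|Y_t-X_{t'}|^2\le k(1+\gamma)$. Each site occurs in at most two of the pairs $\{t+d,t'+d\}$, so at least $k/3$ of these pairs are disjoint. Hence, for some $c_1>0$, we have $|X_t-X_{t'}|^2\ge c_1k$ except with probability $e^{-ck}$. Take $\gamma<c_1/2$. The noncentral chi-squared tail bound and a union over $t'$ bound the probability of (3) by $Ck^2e^{-ck}$.

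(4) Some interior $t'$, with $t'+W$ disjoint from $t+W$, has $|Y_t-X_{t'}|^2\le k(1+\gamma)$. Let $\phi$ be the density of $s\xi+z$, and let $\phi_k$ be its $k$-fold product. For a small fixed $a>0$,

$$\int\phi^{1+a}\le e^{-a(H-\varepsilon/4)}.$$

In case (i) this follows by differentiating at $a=0$. In case (ii), first use Jensen's inequality to replace $\phi$ by the density of $s\xi$, then rescale and differentiate. By Markov's inequality, $\phi_k(Y_t)\le e^{-k(H-\varepsilon/2)}$ except with probability $e^{-ak\varepsilon/4}$.

The patch $X_{t'}$ is independent of $Y_t$. The noise density is at least $(2\pi e)^{-k/2}e^{-\gamma k/2}$ on the ball of squared radius $k(1+\gamma)$. So when the bound on $\phi_k(Y_t)$ holds, (A.6) gives

$$P\{|Y_t-X_{t'}|^2\le k(1+\gamma)\mid Y_t\}\le(2\pi e)^{k/2}e^{\gamma k/2}\phi_k(Y_t)\le(n\theta)^{-1}e^{-k(\varepsilon-\gamma)/2}.$$

A union over at most $n\theta$ sites bounds the probability of (4) by $Ce^{-ck}$.

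Outside event (1), the squared error is at most $(|z_t|+\sqrt{2k})^2$. So events (2)–(4) also contribute $o(1)$. There are at most $n\theta$ interior sites, and therefore $E_\Pi R_W(\mu)=o(\theta)$.

For the last assertion, Hoeffding's inequality gives $\Pi\{\mu\notin\Theta_p(\eta)\}\le e^{-cn\theta}$. Conditioning thus multiplies $E_\Pi R_W(\mu)$ by at most $1+o(1)$. The Bayes rule for the conditioned prior has coordinates bounded by $Cs$. Evaluating this rule under $\Pi$ shows that conditioning lowers the Bayes risk by at most $Cs^2e^{-cn\theta}=o(\theta)$. $\blacksquare$

### Proof of Theorem 3

In case (i), the left side of (A.6) is the mutual information between $\xi$ and $\xi+z$. So part (b) is Proposition 3 with $\xi=\xi_A$ and $\theta=1$.

For (a), enlarge $W$ so that $k=\lfloor(1-\varepsilon)L/\mathcal C(A)\rfloor$. This can only lower $R_W$. Let $\phi$ be the density of $\xi_A+z$. The optimality condition for capacity (Smith 1971) states that

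$$E\{-\log\phi(v+z)\}\le\mathcal C(A)+\tfrac12\log(2\pi e)\qquad\text{for all }|v|\le A.$$

Define

$$K=\Big\{x:\ -k^{-1}\sum_d\log\phi(x_d)\le(1+\varepsilon/2)\,\mathcal C(A)+\tfrac12\log(2\pi e)\Big\}.$$

The product density integrates to one, so $V(K)\le e^{k(1+\varepsilon/2)\mathcal C(A)}\le n^{1-\varepsilon/2}$.

We have $0\le-\log\phi(v)\le1+(|v|+A)^2/2$. Bernstein's inequality therefore gives $P(Y_t\notin K)\le e^{-ck}$, uniformly over $\Theta$.

Apply (5) with $\kappa=0$ and $r=\lfloor aL\rfloor$, where $a>0$ is so small that $B_r\le n^{\varepsilon/4}$. By (A.1), the regret is at most

$$CL^2n^{-\varepsilon/4}+Ce^{-ck}+CL^7n^{-a/2}.\qquad\blacksquare$$

### Proof of Theorem 2(b)

Let $\theta$ be the asserted value of the regret, and define $s$ by

$$(c_ps^p)^{k/p}=n\theta.\tag{A.7}$$

Then $\theta s^p\le\eta^p$, with equality if $\theta<1$. The hypotheses give $\log(1/\theta)=O(L/k+\log L)=o(L)$. It follows that $\log s\sim L/k\to\infty$, that $s=n^{o(1)}$, and that

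$$1/\theta\le(Ls)^C.\tag{A.8}$$

*Lower bound.* Fix $\varepsilon>0$. The density proportional to $e^{-|v|^p/p}$ has $p$th absolute moment $1$ and entropy

$$H_p=\tfrac12\log(2\pi e)+p^{-1}\log c_p .$$

Rescale it to have moment $1+\varepsilon/2$, and truncate it far out. Then add a small independent bounded variable with finite Fisher information. The result is a bounded $\xi$, with bounded density and finite Fisher information $\mathcal I$, such that $E|\xi|^p\le1+\varepsilon$ and $\mathrm{ent}(\xi)>H_p$.

By (A.7) and (A.8), case (ii) of Proposition 3 applies with active fraction $\theta/(1+2\varepsilon)$. The van Trees inequality (Gill and Levit 1995) gives $\mathrm{mmse}(s\xi)\ge(1+\mathcal I/s^2)^{-1}\to1$. Hence $\liminf\rho/\theta\ge1/(1+2\varepsilon)$.

*Upper bound.* Take $\kappa=0$, so that $e_t=z_t$. If $\theta=1$, then (5) with $r=\lfloor L\rfloor$ suffices. Suppose that $\theta<1$, and fix $\varepsilon\in(0,1/2)$.

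Put $\sigma_i=2^{i+2}L$ and $\lambda_i=\max(L,s/\sigma_i)$. For $i\ge1$, Markov's inequality gives

$$n_i\le nk\eta^p(2^iL)^{-p}=4^pk\,n\theta\,(s/\sigma_i)^p.$$

Using (A.8) for $i=0$, we find a constant $A$ such that $n_i\le n\theta\lambda_i^A$ for all $i$. Choose

$$r_i=\lceil2(A+8)\log\lambda_i\rceil,$$

which is $o(L)$. The last two terms of (A.4) are then $O(\theta/L)$.

It remains to bound $n^{-1}\sum_tE\,z_t^2\,\omega(Y_t)$. Call $t$ *heavy* if $\sum_d|\mu_{t+d}|^p>k(1-2\varepsilon)s^p$. There are at most $n\theta/(1-2\varepsilon)$ heavy sites. Since $\omega\le1$, they contribute at most $\theta/(1-2\varepsilon)$.

We show that the other sites contribute $o(\theta)$. Let

$$K=\Big\{x:\sum_d|x_d|^p\le k(1-\varepsilon)s^p\Big\}.$$

*Patches outside $K$.* We have $|v+z|^p\le(1+\varepsilon)|v|^p+C|z|^p$. So if $t$ is not heavy and $Y_t\notin K$, then $k^{-1}\sum_d|z_{t+d}|^p>cs^p$. Since $s\to\infty$, Rosenthal's inequality bounds the probability of this event by $C_\ell(\sqrt k\,s^p)^{-\ell}$ for every fixed $\ell$.

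Either $k\ge\sqrt L$ or $s\ge L$, so $\sqrt k\,s^p\ge(Ls)^c$. By (A.8) the probability is $o(\theta^2)$, and the contribution is $o(\theta)$.

*Strata with $\lambda_i=L$.* These include $S_I$. They share a value $r=O(\log L)=o(k)$, so $L^2B_r=e^{o(k)}$. By (A.2) and (A.7), $V(K)\le n\theta(1-\varepsilon)^{k/p}$. By (A.1), the part of $K$ in these strata contributes $o(\theta)$.

*Strata with $\lambda_i>L$.* On $K\cap S_i$ we have $|x_0|\le k^{1/p}s$ and $|x|_*\le\sigma_i=s/\lambda_i$. Hence

$$V(K\cap S_i)\le C^kn\theta\,\lambda_i^{1-k},\qquad B_{r_i}\le e^{k+3r_i}\le C^k\lambda_i^C.$$

The product of these two bounds is at most $n\theta L^{-k/2}$. By (A.1), these strata together contribute $o(\theta)$.

Thus $\limsup\hat\rho/\theta\le1/(1-2\varepsilon)$. Since $\rho\le\hat\rho$, letting $\varepsilon\to0$ completes the proof. $\blacksquare$

### Proof of Theorem 2(a)

Passing to subsequences, we may assume that $k/L\to\beta\in[0,\infty]$. If $\beta=0$, apply part (b) with $p=2$. Otherwise put $G=\max(1+\eta^2,e^{2/\beta})$. We must show that both regrets tend to $\eta^2/G$.

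*Lower bound.* A centered normal variable of variance $v$ has mutual information $\frac12\log(1+v)$ with its noisy version, and has mmse $v/(1+v)$. Both values are limits of the corresponding values for truncations of the variable.

Truncating with $v=(1+\varepsilon)(G-1)$ gives a bounded $\xi$ with $E\xi^2\le v$, with mutual information greater than $\frac12\log G\ge1/\beta$, and with $\mathrm{mmse}(\xi)\ge(G-1)/G$. Apply case (i) of Proposition 3 with

$$\theta=\frac{\eta^2}{(1+2\varepsilon)(G-1)}.$$

This gives $\liminf\rho\ge\eta^2/\{(1+2\varepsilon)G\}$.

*Upper bound.* By Stein's identity,

$$Ee_t^2\le(1-\kappa)^2+\kappa^2\mu_t^2+2P(|y_t|\ge L).$$

The average over $t$ of the last term is at most $2(1+\eta^2)/L^2$. We use (5) with $r=\lfloor\sqrt L\rfloor$.

If $G=1+\eta^2$, take $\kappa=1/G$. The regret is at most $n^{-1}\sum_tEe_t^2+o(1)\le\eta^2/G+o(1)$.

If $G=e^{2/\beta}>1+\eta^2$, fix $0<a<a'<G-1$ and take $\kappa=1/(1+a)$. At most $n\eta^2/a$ sites have $|X_t|^2>ka$. They contribute at most

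$$\frac{\eta^2}a(1-\kappa)^2+\kappa^2\eta^2+o(1)=\frac{\eta^2}{1+a}+o(1).$$

At every other site, $Y_t$ lies in $K=\{|x|^2\le k(1+a')\}$ except with probability $e^{-ck}$. Here $V(K)\le(1+a')^{k/2}\le n^{1-c}$ and $B_r=n^{o(1)}$. By (A.1), these sites contribute $o(1)$. Now let $a\uparrow G-1$. $\blacksquare$

### Proof of Theorem 1

We work with total squared error, which is $N$ times the risk and adds over levels. Put

$$j_0=\frac J{2\alpha+1},\qquad j_1=\frac J{2\alpha_k+1},\qquad p'=\min(p,2).$$

The asserted order of the total regret is $2^{j_1}$. On $\mathcal B$,

$$\eta_j\le\bar\eta_j:=Q\,2^{-(j-j_0)(\alpha+1/2)}.$$

By hypothesis $p'(\alpha+1/2)>1$. With $c_0=p'(\alpha+1/2)-1$, we have

$$\sum_l\min(w_{j,l}^2,1)\le2^j\bar\eta_j^{\,p'}=C\,2^{j_0}2^{-c_0(j-j_0)}.\tag{A.9}$$

The coarse coefficients that are left unchanged cost $O(2^{J^{3/4}})=o(2^{j_1})$. By passing to subsequences, it suffices to treat two cases.

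*Case 1: $k=o(J)$.* Let $\theta_j(\eta)$ be the expression in Theorem 2(b) with $n=2^j$. We have $\bar\eta_j2^{-j/k}=Q\,2^{-(j-j_1)(\alpha_k+1/2)}$. Since $p(\alpha+1/2)>1$ and $k\to\infty$, it follows that

$$2^j\theta_j(\bar\eta_j)\le C\,2^{j_1}2^{-c|j-j_1|}.\tag{A.10}$$

At $j=\lfloor j_1\rfloor$, the left side is at least $c\,2^{j_1}$.

Let $j_2=j_0+A(J/k+\log J)$, with $A$ a large constant. Since $j_0-j_1\le2J/k$, inequalities (6) and (A.9) show that the levels $j>j_2$ have total risk $o(2^{j_1})$.

Fix an integer $A'\ge1$. Inequality (5), with $W=\{0\}$ and $\kappa=0$, shows that $R(\hat\mu,\mu)\le3$ for every $\mu$. So the levels $j<j_1-A'$ cost at most $C2^{j_1-A'}$.

For $j_1-A'\le j\le j_2$, both $\bar\eta_j$ and all radii $\eta\ge1$ satisfy the hypothesis of Theorem 2(b), with a common constant $a$. That theorem holds along every sequence of such levels and radii, so it holds uniformly over them. By (A.10), the levels $j_1+A'<j\le j_2$ have total regret at most $C2^{j_1-cA'}$.

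For the remaining levels, let

$$\Psi=\sup_{f\in\mathcal B}\sum_{|j-j_1|\le A'}2^j\theta_j(\eta_j).$$

Then $\Psi\asymp2^{j_1}$, with constants that do not depend on $A'$. Since $\theta_j(1)\to0$, levels with $\eta_j<1$ contribute $o(2^{j_1})$ both to this sum and to the regret. By Theorem 2(b), the total regret of $\hat f$ is therefore at most

$$(1+o(1))\Psi+C2^{j_1-cA'}.$$

For the lower bound, choose radii that nearly attain $\Psi$. On the levels with $|j-j_1|\le A'$ and $\eta_j\ge1$, put independent priors supported on $\Theta_p(\eta_j)$, as in the proof of Theorem 2(b). Set all other coefficients to zero; the oracle has risk zero on those levels.

This prior is supported on $\mathcal B$. Bayes risks and oracle risks add over levels, so $N\rho_N\ge(1-o(1))\Psi$. Letting $A'\to\infty$ proves both assertions in this case.

*Case 2: $k\ge c_2J$ for a constant $c_2>0$.* Now $2^{j_1}\asymp2^{j_0}$.

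For the lower bound, shrink the window to an interval of $\lceil c_2J\rceil$ offsets. Take a bounded $\xi$ whose mutual information with $\xi+z$ exceeds $1/c_2$. For a large constant $A$, the level $j=\lfloor j_0-A\rfloor$ has $\bar\eta_j\ge\max|\xi|$. Apply case (i) of Proposition 3 at this level, with $\theta=1$, and set the other levels to zero. This gives $N\rho_N\ge c\,2^{j_0}$.

For the upper bound, it suffices to show that the total risk of $\hat f$ is $O(2^{j_0})$. Apply Case 1 with a window of $\lceil\sqrt J\rceil$ offsets. It shows that this risk exceeds that of soft thresholding, with any fixed thresholds $(t_j)$, by at most $O(2^{j_0})$.

Soft thresholding at $t$ has risk at most $e^{-t^2/2}+(1+t^2)\min(w^2,1)$ at a coefficient $w$ (Donoho and Johnstone 1994). Take $t_j^2=4(j-j_0)_+$. The levels $j\le j_0$ cost $O(2^{j_0})$. By (A.9), so do the levels $j>j_0$. $\blacksquare$
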